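\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,tikz,tcolorbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dist}{\mathsf{dist}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Depth}{\mathsf{D}^{\downarrow}}

\title{A Short Proof of the Impossibility of Depth Reduction\\ in Explainable Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explainable clustering is one described by a decision tree with axis-parallel cuts. Deng, Gavva, Karthik C.\ S., Patel, and Srinivasan [arXiv'23] constructed planar data sets whose optimal $k$-means or $k$-median clustering has such a tree of depth $k-1$, while all shallower trees lose an arbitrarily large factor in cost.

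We give a short proof of their theorem in its full quantitative form. The data set is written in closed form, and the depth bound follows from one fact: an axis-parallel cut that crosses a side of an axis-parallel rectangle also crosses the opposite side. The proof needs neither induction on $k$ nor a case analysis of the possible cuts, and one calculation covers both objectives.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The $k$-means and $k$-median objectives assign each data point to its nearest center, a rule that can be hard for a person to interpret. Dasgupta, Frost, Moshkovitz, and Rashtchian~\cite{DFMR20} proposed describing the clusters instead by a decision tree with $k$ leaves, whose internal nodes each compare one coordinate with a threshold. The resulting loss in cost, called the \emph{price of explainability}, is bounded by a function of $k$ alone. Nearly tight bounds on it are known~\cite{GJPS21,MS21,EMN22,GPSY23}.

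Such a tree may apply as many as $k-1$ tests to a single point, which led Laber, Murtinho, and Oliveira~\cite{LMO23} to advocate shallow trees. In high dimensions, depth $k-1$ can be unavoidable: the origin and the $k-1$ standard basis vectors of $\mathbb{R}^{k-1}$ can only be separated one at a time~\cite[Section~3]{DFMR20}. Deng et al.~\cite{DGKPS23} defined the \emph{price of depth reduction} $\Depth(X,h)$, the further loss caused by limiting the depth to $h$. Their main result is that it cannot be bounded even in two dimensions.

\begin{theorem}[No Shallow Explanations in the Plane~\cite{DGKPS23}; Informal version of Theorem~\ref{thm:main}]
For $k$-means and for $k$-median, and for each $k\ge3$, there are planar point-sets $X$ with price of explainability $1$ and with $\Depth(X,k-2)$ arbitrarily large.
\end{theorem}

The proof in~\cite{DGKPS23} is the only earlier one we know. It places pairs of points recursively, so that each new pair overhangs all the previous ones. Given a tree, it contracts the nodes that separate nothing and then inducts on $k$. The inductive step goes through the directions and threshold ranges available at the root to show that the outermost pair must be removed first. One may ask:

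\begin{center}
\emph{Can we exhibit the $k-1$ necessary tests directly, as in high dimensions?}
\end{center}

We can. Place points $a_1,\dots,a_{k-1}$ alternately on the two coordinate axes, and put $a_{i+1}$ in a cluster with $a_{i+1}+a_i$. A cut that separates $a_i$ from the origin would split this cluster, so $a_{i+1}$ must have been separated from the origin earlier. Hence the origin undergoes $k-1$ different tests. This argument looks at one path of the tree and compares only consecutive clusters. It replaces the contraction, the induction, and the case analysis. Moreover, each pair has length exactly a power of one integer, so no sums of gaps and offsets need to be estimated.

Several ingredients come from earlier work. Blocking pairs in alternating directions, geometrically growing distances offset by decreasing weights, and the cost comparison in Lemma~\ref{lem:cost} are ideas of Deng et al.~\cite{DGKPS23}. For $k=3$, our point-set is essentially the example that Dasgupta et al.~\cite[Section~3]{DFMR20} use against the ID3 algorithm. Our contribution is the chain of rectangles with a common corner, and the depth argument that it permits.

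Section~\ref{sec:pre} fixes the definitions, and Section~\ref{sec:plane} contains the entire proof. Section~\ref{sec:discussion} has remarks on the statement that the proof does not depend on.

\section{Preliminaries}
\label{sec:pre}

A point-set is a finite set $X\subset\mathbb{R}^2$ with positive integer weights $w(x)$. As in the proof of~\cite{DGKPS23}, the size $|X|$ counts each weighted point once, and weights are stored in binary. Section~\ref{sec:weights} shows that the theorem needs this convention.

A \emph{clustering} is a partition $P$ of $X$ into at most $k$ nonempty parts. Its cost is
\[
\cost(P):=\sum_{Y\in P}\ \min_{c\in\mathbb{R}^2}\ \sum_{x\in Y}w(x)\,\dist(x,c)^q,
\]
where $\dist$ is the Euclidean distance, $q=1$ for $k$-median, and $q=2$ for $k$-means.

A \emph{decision tree} is a rooted binary tree with at most $k$ leaves. Each internal node carries a \emph{cut} $x_r=\theta$, which sends a point left if $x_r<\theta$ and right otherwise. Thus every point follows a path from the root to a leaf. The tree \emph{outputs} the clustering that groups the points of $X$ by their leaves. Its \emph{depth} is the largest number of internal nodes on a root-to-leaf path.

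Let $\Lambda$ be the least cost of a clustering, $\widetilde\Lambda$ the least cost of one output by a decision tree, and $\widehat\Lambda_h$ the least cost of one output by a decision tree of depth at most $h$.

\begin{definition}[Price of explainability~\cite{DFMR20}]
The price of explainability of $X$ is $\widetilde\Lambda/\Lambda$.
\end{definition}

\begin{definition}[Price of depth reduction~\cite{DGKPS23}]
The price of depth reduction to $h$ is $\Depth(X,h):=\widehat\Lambda_h/\widetilde\Lambda$.
\end{definition}

\section{Impossibility of Depth Reduction in the Plane via Rectangles}
\label{sec:plane}

We now prove Theorem~3.1 of~\cite{DGKPS23}.

\begin{theorem}
\label{thm:main}
Let $k\ge3$ and let $p:\mathbb{N}\to\mathbb{N}$ be a polynomial. For each of the $k$-means and $k$-median objectives, there is a point-set $X\subset\mathbb{R}^2$, representable in $|X|^{O(1)}$ bits, with the following properties.
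\begin{description}
\item[Correctness:] Some decision tree of depth $k-1$ outputs an optimal clustering, so the price of explainability is $1$.
\item[Price of depth reduction:] Every decision tree of smaller depth outputs a clustering of cost at least $p(|X|)\cdot\Lambda$, and $\Lambda>0$. Thus $\Depth(X,k-2)\ge p(|X|)$.
\end{description}
\end{theorem}

\subsection{Point-set Construction}

Let $R:=p(2k-2)+1$ and $M:=4kR$.

\begin{tcolorbox}[colback=white,arc=0pt,boxrule=1pt]
\textbf{Weighted point-set $X$.} Let $a_0:=(0,0)$ and $C_0:=\{a_0\}$. For $1\le i\le k-1$, let
\[
a_i:=\begin{cases}(M^i,0)&\text{if $i$ is odd,}\\ (0,M^i)&\text{if $i$ is even,}\end{cases}
\qquad\qquad C_i:=\{a_i,\ a_i+a_{i-1}\}.
\]
Let $X:=C_0\cup\dots\cup C_{k-1}$, where each point of $C_i$ has weight $M^{q(k-i)}$.
\end{tcolorbox}

Write $C$ for the clustering $\{C_0,\dots,C_{k-1}\}$, shown in Figure~\ref{fig}. Both $C_0$ and $C_1$ are singletons, so $|X|=2k-2$. All coordinates and weights are integers between $0$ and $M^{2k}$, so $X$ takes $O(k^2\log M)=O(|X|^2\log|X|)$ bits. For each $i\ge1$, the definition shows the following.
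\begin{itemize}
\item[$(\ast)$] Along the axis containing $a_i$, the points of $C_i$ have coordinate $M^i$, and the points of $C_0,\dots,C_{i-1}$ have coordinate at most $M^{i-1}$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95,every node/.style={font=\small}]
\fill[blue!7] (0,0) rectangle (5,3.6);
\draw[gray,->] (0,0)--(6.2,0);
\draw[gray,->] (0,0)--(0,4.3);
\draw[violet,line width=2pt] (0,1.7)--(1.2,1.7) (5,0)--(5,1.7) (0,3.6)--(5,3.6);
\draw[red,thick,dashed] (3.7,-0.5)--(3.7,4.2);
\fill (0,0) circle (2.5pt) node[below left]{$a_0$};
\fill (1.2,0) circle (2.5pt) node[below=2pt]{$a_1$};
\fill (0,1.7) circle (2.5pt) node[left=2pt]{$a_2$};
\fill (1.2,1.7) circle (2.5pt) node[right=2pt]{$a_2+a_1$};
\fill (5,0) circle (2.5pt) node[below=2pt]{$a_3$};
\fill (5,1.7) circle (2.5pt) node[right=2pt]{$a_3+a_2$};
\fill (0,3.6) circle (2.5pt) node[left=2pt]{$a_4$};
\fill (5,3.6) circle (2.5pt) node[right=2pt]{$a_4+a_3$};
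\end{tikzpicture}
\caption{The point-set for $k=5$, not to scale. Thick segments join points of the same cluster. Any cut separating $a_3$ from the origin also splits $C_4$.}
\label{fig}
\end{figure}

\subsection{Proof of Theorem~\ref{thm:main}}

We first check that $C$ is the only cheap clustering.

\begin{lemma}
\label{lem:cost}
Every clustering $P\ne C$ satisfies $\cost(P)>R\cdot\cost(C)>0$.
\end{lemma}

\begin{proof}
Let $W:=M^{q(k-1)}$. With center $a_i$, each of the $k-2$ two-point clusters $C_i$ costs $M^{q(k-i)}(M^{i-1})^q=W$. Hence $\cost(C)<kW$. Also $\cost(C)>0$, since $C_2$ has two distinct points.

As $P\ne C$ has at most $k$ parts, it does not refine $C$. So some part contains a point of $C_i$ and a point of $C_j$ with $j<i$. By $(\ast)$ these points are at least $M^i/2$ apart, so one of them is at distance at least $M^i/4$ from the center of the part. Both have weight at least $M^{q(k-i)}$. Therefore
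\[
\cost(P)\ \ge\ M^{q(k-i)}(M^i/4)^q\ =\ (M/4)^q\,W\ \ge\ R\cdot kW.\qedhere
\]
\end{proof}

Next we find the depth needed to output $C$.

\begin{lemma}
\label{lem:depth}
The least depth of a decision tree that outputs $C$ is $k-1$.
\end{lemma}

\begin{proof}
For $i=k-1,\dots,1$ in turn, cut the remaining points at threshold $M^i$ along the axis containing $a_i$. By $(\ast)$ this removes exactly $C_i$. We obtain a tree of depth $k-1$ that outputs $C$.

Now take any tree that outputs $C$. For $1\le i\le k-1$, let $v_i$ be the node where the path of $a_i$ leaves the path of the origin $a_0$. For $1\le i\le k-2$, the pairs
\[
\{a_0,\ a_i\}\qquad\text{and}\qquad C_{i+1}=\{a_{i+1},\ a_{i+1}+a_i\}
\]
span opposite sides of an axis-parallel rectangle. The cut at $v_i$ separates the first pair, so it also separates the second. But the two points of $C_{i+1}$ follow the same path, so that path cannot visit $v_i$. It must leave the path of the origin earlier, which means that $v_{i+1}$ is a proper ancestor of $v_i$. Thus $v_{k-1},\dots,v_1$ are $k-1$ distinct internal nodes on the path of the origin.
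\end{proof}

By Lemma~\ref{lem:cost}, $C$ is optimal and $\Lambda>0$. By Lemma~\ref{lem:depth}, a tree of depth $k-1$ outputs $C$, while every shallower tree outputs some $P\neq C$. Such a $P$ costs more than $R\Lambda\ge p(|X|)\Lambda$. This proves Theorem~\ref{thm:main}.\qed

\section{Discussion and Open Problems}
\label{sec:discussion}

\subsection{Other Metrics}

Besides the triangle inequality, we used only that the distance between two points is at least their difference in either coordinate, and that an axis-parallel segment has its usual length. The proof therefore holds unchanged in every $\ell_r$-metric with $1\le r\le\infty$. This gives the extension indicated in~\cite[Section~5.1]{DGKPS23}, including $k$-median in $\ell_1$.

\subsection{One Point-set for Both Objectives}

Our weights depend on the objective, as do the parameters in~\cite{DGKPS23}. With faster-growing scales, a single point-set serves both objectives. Let
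\[
N:=2^k,\qquad R:=p(N)+1,\qquad M:=4NR,\qquad s_i:=M^{2^i-1},\qquad W:=s_{k-2}^2,
\]
so that $s_i=Ms_{i-1}^2$. Use $s_i$ in place of $M^i$ to define $a_i$. Enlarge $C_{k-1}$ by integer points of the segment it spans until $|X|=N$; there is room because $s_{k-2}\ge M$. Give the origin weight $W$, and give each point of $C_i$ weight $W/s_{i-1}^2$ for $i\ge1$. The point-set takes $O(N^2\log N)$ bits.

Observation $(\ast)$ and Lemma~\ref{lem:depth} hold as before, with $s_i$ in place of $M^i$. For both $q=1$ and $q=2$, each point pays at most $W$ when the centers are the $a_i$, so $\cost(C)\le NW$. A part meeting both $C_i$ and $C_j$ with $j<i$ costs at least $(W/s_{i-1}^2)(s_i/4)^q\ge MW/4=R\cdot NW$. The conclusions of Theorem~\ref{thm:main} thus hold for both objectives at once.

\subsection{The Role of the Weights}
\label{sec:weights}

Replacing each point $x$ by $w(x)$ unit-weight copies changes neither the optimum nor the cost of any tree. So the price of depth reduction is also unbounded on unweighted multisets, as noted in~\cite{DGKPS23}. However, if $|X|$ counted these copies, no construction could give the bound $p(|X|)$ for all $k$ and $p$.

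\begin{proposition}
Let $k\ge6$, and let $X$ be a multiset of $n$ unit-weight points in the plane with $\Lambda>0$. Then $\Depth(X,k-2)\le9n^3$ for both objectives.
\end{proposition}

\begin{proof}
Every point lies within $\rho:=\Lambda^{1/q}$ of one of $k$ optimal centers. On each axis, take the union of the closed intervals of radius $\rho$ around the projections of the centers. Its components have length at most $2k\rho$. Call a product of two components, one from each axis, a \emph{box} if it contains a center. There are at most $k$ boxes, they cover $X$, and each has diameter at most $3k\rho$.

On each axis, the projections of two boxes are equal or disjoint. So any $m$ boxes can be separated, without splitting any of them, by a tree with $m$ leaves and depth at most $m-1$. If there are fewer than $k$ boxes, this gives depth at most $k-2$.

If there are exactly $k$ boxes, some cut avoids all of them and has at least two on each side. Otherwise, on each axis all but at most two boxes would share one projection, and then $k-4\ge2$ boxes would coincide. Starting with this cut gives depth at most $1+(k-3)=k-2$.

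In either case the tree costs at most $n(3k\rho)^q\le9k^2n\Lambda$. Finally, $\Lambda\le\widetilde\Lambda$, and $k<n$ because $\Lambda>0$.
\end{proof}

\subsection{Open Problems}

Deng et al.~\cite{DGKPS23} also give a separate lower bound of $2-\varepsilon$ for $k$-center. They ask whether the price of depth reduction in the plane is bounded by a constant for that objective, and what tradeoffs arise when a tree may have more than $k$ leaves. Lemma~\ref{lem:cost} relies on the weights and on the limit of $k$ parts, so the argument above does not settle either question.

\begin{thebibliography}{DGKPS23}

\bibitem[DFMR20]{DFMR20}
S.~Dasgupta, N.~Frost, M.~Moshkovitz, and C.~Rashtchian.
Explainable $k$-means and $k$-medians clustering.
In \emph{ICML}, 2020. arXiv:2002.12538.

\bibitem[DGKPS23]{DGKPS23}
C.~Deng, S.~T.~Gavva, Karthik~C.~S., P.~Patel, and A.~Srinivasan.
Impossibility of depth reduction in explainable clustering.
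arXiv:2305.02850, 2023.

\bibitem[EMN22]{EMN22}
H.~Esfandiari, V.~Mirrokni, and S.~Narayanan.
Almost tight approximation algorithms for explainable clustering.
In \emph{SODA}, 2022. arXiv:2107.00774.

\bibitem[GJPS21]{GJPS21}
B.~Gamlath, X.~Jia, A.~Polak, and O.~Svensson.
Nearly-tight and oblivious algorithms for explainable clustering.
In \emph{NeurIPS}, 2021. arXiv:2106.16147.

\bibitem[GPSY23]{GPSY23}
A.~Gupta, M.~R.~Pittu, O.~Svensson, and R.~Yuan.
The price of explainability for clustering.
In \emph{FOCS}, 2023. arXiv:2304.09743.

\bibitem[LMO23]{LMO23}
E.~Laber, L.~Murtinho, and F.~Oliveira.
Shallow decision trees for explainable $k$-means clustering.
\emph{Pattern Recognition}, 137, 2023.

\bibitem[MS21]{MS21}
K.~Makarychev and L.~Shan.
Near-optimal algorithms for explainable $k$-medians and $k$-means.
In \emph{ICML}, 2021. arXiv:2107.00798.

\end{thebibliography}

\end{document}
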